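# DISCRETE DYNAMIC PROGRAMMING IN A STATIONARY ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A controller watches a system with a finite state set $S$ and each day takes one of finitely many actions. The state and the action fix that day's income and the distribution of tomorrow's state. Write $U_\beta$ for the best expected return at discount factor $\beta$, and $V_n$ for the best expected income over $n$ days. When the incomes and the law of motion never change, Blackwell [1] proved that
$$U_\beta=x/(1-\beta)+y+o(1)\qquad\text{as }\beta\to1,$$
and that a single stationary policy is best for all $\beta$ near 1. His argument rests on two facts: the stationary policies are finite in number, and their returns are rational in $\beta$. Both facts are lost once the data vary from day to day, as they do when they depend on prices, demand or weather.

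We ask what survives when the data are driven by an arbitrary stationary ergodic process, the *environment*, which the controller observes but cannot influence. He may know only its past and present, or he may know its future as well. Incomes are assumed integrable. For almost every realization of the environment we prove the following.

(I) With no further hypothesis, $(1-\beta)U_\beta$ and $V_n/n$ converge, in every initial state, to the same limit $x$. There are at most $|S|$ nonrandom rates of income, and $x$ is the supremum of the expected rates that the controller can reach. For each $\epsilon>0$, a nonrandomized stationary policy earns at least $x-\epsilon$ per day.

(II) Suppose that the differences $U_\beta(s)-U_\beta(s')$ are bounded, uniformly in $\beta$, by an integrable function of the environment. Then they converge as $\beta\to1$. More exactly,
$$U_\beta=G_\beta+y+o(1),$$
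where $G_\beta$ does not depend on the state and $y$ solves the undiscounted optimality equation. For each $\epsilon>0$, one nonrandomized stationary policy has *total* return within $\epsilon$ of $U_\beta$ for all $\beta$ near 1.

A stationary policy here is a function of the state and the environment, and how near $\beta$ must be to 1 depends on the realization. Examples show that $\epsilon$ cannot be taken to be 0 in either statement, and that the hypothesis of (II) cannot simply be dropped.

The convergence assertions use only three properties of the one-day operator. In particular we obtain a multiplicative ergodic theorem: *if $T_0,T_1,\dots$ is a stationary ergodic sequence of maps of $\mathbb R^S$ which are monotone, convex and commute with the addition of constants, and if $\|T_0(0)\|$ is integrable, then $n^{-1}T_0T_1\cdots T_{n-1}(0)$ converges almost surely.* We prove the convergence assertions for compact state spaces, under equicontinuity conditions which are automatic when $S$ is finite. The assertions about policies are proved for finitely many states and actions.

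For such products, Vincent [14] showed that the largest and smallest coordinates have limits, and Gouëzel and Karlsson [6] obtained a direction of escape for general nonexpansive maps. Bousch and Mairesse [2] proved convergence of all coordinates for a class of maps which includes those built from maxima, minima and added constants. These describe problems without chance moves. Chance moves without control belong to the theory of Markov chains in random environments (Cogburn [3]). We know of no earlier theorem which allows both control and chance with no recurrence assumption on the states. Example 4 shows that convergence can fail when maxima, minima and chance all occur. González García and Vigeral [5] study a different model, in which the state moves through random payoffs on $\mathbb Z^d$.

One may regard the pair (environment, state) as the state of an ordinary problem, but the general theories do not then apply. Those of Renault [10] and Renault and Venel [11] need compactness and equicontinuity in the whole state. That of Schäl [13] needs bounded differences of $U_\beta$ in the whole state, and these are typically unbounded between two environments. Our proofs do borrow from earlier work. The comparison of excessive functions with invariant measures in Theorem 1 follows [11]. The use of weak limits and convexity in Theorem 2 comes from homogenization (Lions and Souganidis [9]). The last step of that theorem adapts the argument of Davini, Fathi, Iturriaga and Zavidovique [4] for a fixed environment.

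**2. Definitions and notation.** The environment is a Markov chain $\omega_0,\omega_1,\dots$ on a standard Borel space $\Omega$, with kernel $K$ and an invariant ergodic probability $P$. We write $E$ for the integral with respect to $P$. Every stationary ergodic sequence $\{X_t\}$ gives such a chain. Take $\omega_t=(\dots,X_{t-1},X_t)$ if the controller knows only the past and present, and $\omega_t=(X_t,X_{t+1},\dots)$ if he has *foresight*. No mixing or continuity is assumed of $K$.

We use Hopf's ergodic theorem (see Krengel [8]): if a Markov kernel has an invariant probability, and $\varphi$ is integrable, then the Cesàro means of the iterates of the kernel applied to $\varphi$ converge, almost everywhere and in mean, to an invariant function $\bar\varphi$ with the same integral. The Abel means then converge as well. In particular
$$M_n\varphi=\frac1n\sum_{t<n}K^t\varphi,\qquad M_\beta\varphi=(1-\beta)\sum_{t\ge0}\beta^tK^t\varphi$$
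both tend to $E\varphi$. Since $P$ is invariant, any countable list of almost sure statements holds on a set of probability one which the environment never leaves. We pass to such sets without comment.

The state set $S$ and the action set $A$ are compact metric spaces, and $\|\cdot\|$ is the supremum over $s$ and $a$. Call a real function $\varphi(\omega,s,a)$ *regular* if it is measurable in $\omega$, continuous in $(s,a)$, and $E\|\varphi\|<\infty$.

On day $t$ the controller sees $(\omega_t,s_t)$, chooses $a_t$, and receives $r(\omega_t,s_t,a_t)$. Then $s_{t+1}$ and $\omega_{t+1}$ are drawn independently from $q(\cdot\mid\omega_t,s_t,a_t)$ and $K(\omega_t,\cdot)$. We assume that $q$ is measurable in $\omega$ and weakly continuous in $(s,a)$. We assume that $r$, which may take the value $-\infty$, is the limit of a decreasing sequence of regular functions $r_j$. Finally we assume that
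$$T_\omega w(s)=\max_a\Big[r(\omega,s,a)+\int w(s')\,q(ds'\mid\omega,s,a)\Big]$$
maps $C(S)$ into itself, and that $m(\omega)=\|T_\omega0\|$ is integrable. By the *finite case* we mean that $S$ and $A$ are finite and $r$ is regular.

LEMMA 1. *Let $T_\omega$ be a measurable family of maps of $C(S)$ into itself which are monotone, convex and commute with the addition of constants, and let $E\|T_\omega0\|<\infty$. Then $T_\omega$ arises from a model of the kind just described.*

PROOF. Let $A$ be the set of probabilities on $S$, and put $q(\cdot\mid\omega,s,a)=a$. Take $w_1,w_2,\dots$ dense in $C(S)$, and let $r$ be the limit of
$$r_j(\omega,s,a)=\min_{i\le j}\Big[T_\omega w_i(s)-\int w_i\,da\Big].$$
The functional $w\mapsto T_\omega w(s)$ has Lipschitz constant 1. Hence the $r_j$ are regular, and $r+\int w\,da\le T_\omega w(s)$ for all $w$ and $a$. Being convex, the functional has a subgradient at each $w$. Monotonicity and commutation with constants make this subgradient a probability $a$, and for it equality holds. ∎

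A *policy* $\pi$ chooses actions as a measurable, possibly randomized, function of the history. We write $E^\pi$ for expectation under $\pi$ from a given initial point $(\omega,s)$, and $\varphi_t$ for $\varphi(\omega_t,s_t,a_t)$. Put
$$V_n(\pi)=\sum_{t<n}E^\pi r_t,\qquad V_\beta(\pi)=\sum_{t\ge0}\beta^tE^\pi r_t .$$
A measurable map $f:\Omega\times S\to A$ defines a nonrandomized stationary policy, also denoted by $f$. For a function $\varphi(\omega,s)$, let
$$Q\varphi(\omega,s,a)=\iint\varphi(\omega',s')\,q(ds'\mid\omega,s,a)\,K(\omega,d\omega').$$
If $\varphi$ is regular, so is $Q\varphi$.

The optimal returns satisfy $V_0=0$ and
$$V_{n+1}=T(KV_n),\qquad U_\beta=T(\beta KU_\beta),$$
$$\|V_n\|\le nM_nm,\qquad (1-\beta)\|U_\beta\|\le M_\beta m .$$
They are attained, by the usual measurable selection argument [12]. Outside one null set these relations hold for all $n$ and $\beta$, and $U_\beta$ is continuous in $\beta$. With foresight, $V_n=T_{\omega_0}\cdots T_{\omega_{n-1}}(0)$.

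We shall need Fatou's lemma with varying bounds. Suppose $\|\varphi^{(n)}\|\le b_n$, where $b_n\to b$ and $Kb_n\to Kb<\infty$ almost surely. Applying the lemma to $b_n+\varphi^{(n)}$ gives
$$\liminf Q\varphi^{(n)}\ge Q(\liminf\varphi^{(n)}),\tag{1}$$
and the corresponding dominated convergence theorem follows. Our bounds will be sums of a fixed integrable function and an ergodic mean. These qualify, because $K$ commutes with $M_n$ and $M_\beta$.

**3. The rate of income.** Call a probability $\mu$ on $\Omega\times S\times A$ a *regime* if its marginal on $\Omega$ is $P$ and
$$\int Q\varphi\,d\mu=\int\varphi\,d\mu$$
for all bounded measurable $\varphi(\omega,s)$. The equality then holds for regular $\varphi$ too. The conditional law of $a$ given $(\omega,s)$ is a randomized stationary policy $\pi_\mu$, under which $\mu$ is invariant.

The *occupation measure* of a policy, from a given initial point, is the average of the laws of $(\omega_t,s_t,a_t)$. The weights are $(1-\beta)\beta^t$ for discount factor $\beta$, and $1/n$ on $t<n$ for horizon $n$.

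LEMMA 2. *Fix countably many regular functions. For almost every $\omega$ the following holds. Let $\mu_k$ be occupation measures from $(\omega,s)$, for any $s$ and any policies, with discount factors tending to 1 or horizons tending to infinity. Then there is a regime $\mu$ such that, along a subsequence,*
$$\int\varphi\,d\mu_k\to\int\varphi\,d\mu\quad\text{for each of the given }\varphi,\qquad\limsup\int r\,d\mu_k\le\int r\,d\mu .$$

The exceptional set depends on the given functions, but not on the policies. This is what allows us to dispense with continuity in $\omega$.

PROOF. Give $\Omega$ a compact metric topology which generates its Borel sets. Add to the given functions the $r_j$, and the functions $\psi-Q\psi$ for $\psi$ in a countable dense subset of $C(\Omega\times S)$.

Continuous functions are dense in $L^1(P;C(S\times A))$. So for each listed $\varphi$ and each integer $l\ge1$ there is a jointly continuous $\varphi^l$ with $E\|\varphi-\varphi^l\|\le1/l$. Take $\omega$ for which the ergodic theorem holds for all the functions $\|\varphi-\varphi^l\|$, and for a countable dense subset of $C(\Omega)$.

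Pass to a subsequence along which $\mu_k$ converges weakly to some $\mu$. Whatever the policy, the marginal of $\mu_k$ on $\Omega$ is an average of the measures $K^t(\omega,\cdot)$. Hence $\mu$ has marginal $P$, and
$$\limsup\Big|\int\varphi\,d\mu_k-\int\varphi\,d\mu\Big|\le2/l$$
for every $l$. Thus the integrals of all listed functions converge.

The integral of $\psi-Q\psi$ against $\mu_k$ telescopes. Its absolute value is at most $2(1-\beta)\sup|\psi|$, or $2\sup|\psi|/n$. So $\mu$ is a regime. Finally $\limsup\int r\,d\mu_k\le\int r_j\,d\mu$ for every $j$, and the right side decreases to $\int r\,d\mu$. ∎

THEOREM 1. *Suppose that, for almost every $\omega$, the functions $(1-\beta)U_\beta(\omega,\cdot)$ and $V_n(\omega,\cdot)/n$ are equicontinuous, as they are when $S$ is finite. Then there is a bounded regular function $x(\omega,s)$ such that*
$$\|(1-\beta)U_\beta-x\|\to0,\qquad\|V_n/n-x\|\to0,$$
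*almost surely and in mean. Up to null sets, $x$ is the least regular function satisfying*
$$x\ge Qx\quad\text{wherever }r>-\infty,\tag{2}$$
$$\int x\,d\mu\ge\int r\,d\mu\quad\text{for every regime }\mu .\tag{3}$$
*If equicontinuity is assumed only of the discounted returns, the assertions about them remain true.*

PROOF. Let $x$ be the smaller of $\liminf(1-\beta)U_\beta$ and $\liminf V_n/n$, and let $x^+$ be the larger of the two upper limits. For the last sentence of the theorem, omit $V_n$ throughout. We have $|x|\le Em$, and $x$ is continuous in $s$ by equicontinuity. So $x$ is regular.

For every action,
$$V_{n+1}\ge r+QV_n,\qquad U_\beta\ge r+\beta QU_\beta .$$
Where $r$ is finite, normalize these inequalities and apply (1). This gives (2).

Let $\mu$ be a regime. If $\int r\,d\mu=-\infty$, then (3) is trivial. Otherwise $r$ is $\mu$-integrable, since $r\le m$. By the ergodic theorem, from $\mu$-almost every initial point the expected incomes under $\pi_\mu$ have a Cesàro and Abel limit $\bar r$, and $\int\bar r\,d\mu=\int r\,d\mu$. Since $\pi_\mu$ is available to the controller, $x\ge\bar r$. This gives (3).

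Now let $\xi$ be any regular function satisfying (2) and (3), and take $\omega$ as in Lemma 2 for $\xi$. Fix $s$. Choose discount factors or horizons along which the normalized optimal return tends to $x^+(\omega,s)$, and let $\mu_k$ be the occupation measures of the corresponding optimal policies. These policies have finite return, so they use only actions with $r>-\infty$. By (2), therefore, $\int\xi\,d\mu_k\le\xi(\omega,s)$. Along the subsequence of Lemma 2,
$$x^+(\omega,s)=\lim\int r\,d\mu_k\le\int r\,d\mu\le\int\xi\,d\mu=\lim\int\xi\,d\mu_k\le\xi(\omega,s).$$
Taking $\xi=x$ proves convergence, and the general $\xi$ proves minimality.

The convergence is uniform in $s$ by equicontinuity. It holds in mean because $M_nm$ and $M_\beta m$ converge in mean. ∎

Lemma 1 and Theorem 1 give the multiplicative ergodic theorem stated in Section 1. Theorem 1 also applies to a system with finitely many states, actions and signals whose state is hidden, the environment being observed. Take for $S$ the simplex of conditional distributions. The normalized returns are suprema of linear functions on this simplex, with coefficients bounded by ergodic means, so they are equicontinuous.

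**4. The second term.** One cannot expect $U_\beta-x/(1-\beta)$ to converge. Even with one state and one action it may be a discounted sum of independent signs. We shall show that, under the following condition, all such fluctuation is carried by a single scalar term.

(D) *For almost every $\omega$, the functions $U_\beta(\omega,\cdot)$ are equicontinuous, and there is an integrable $d$ such that, for all $\beta$,*
$$\max_sU_\beta(\omega,s)-\min_sU_\beta(\omega,s)\le d(\omega).$$

THEOREM 2. *Assume* (D). *Then $x$ is almost surely a constant $\lambda$. There are an integrable function $g(\omega)$ with $Eg=\lambda$, and a regular function $y(\omega,s)$, such that almost surely*
$$\|U_\beta-G_\beta-y\|\to0\quad\text{as }\beta\to1,\qquad\text{where }G_\beta=\sum_{t\ge0}\beta^tK^tg,$$
*and*
$$y+g=T(Ky).\tag{4}$$
*Moreover $\int y\,d\mu\ge0$ for every regime with $\int r\,d\mu=\lambda$. In particular, all the differences $U_\beta(\omega,s)-U_\beta(\omega,s')$ converge.*

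PROOF. Theorem 1 applies to the discounted returns. By (D), $x$ does not depend on $s$. By (2), $x\ge Kx$, so that $x=Kx$ almost surely, and $x$ is a constant $\lambda$.

By (3), every regime has $\int r\,d\mu\le\lambda$. Call a regime *optimal* if equality holds. Every regime obtained by Lemma 2 from $\beta$-optimal policies is optimal, so optimal regimes exist.

We first find $g$. Fix a state $o$, and put
$$u_\beta=U_\beta-U_\beta(\cdot,o),\qquad g_\beta=U_\beta(\cdot,o)-\beta KU_\beta(\cdot,o).$$
Then
$$u_\beta+g_\beta=T(\beta Ku_\beta).$$
We have $\|u_\beta\|\le d$, and evaluation at $o$ gives $|g_\beta|\le m+Kd$. Also $Eg_\beta=(1-\beta)EU_\beta(\cdot,o)\to\lambda$.

Take a sequence of discount factors tending to 1, and a countable dense set of states $o_1,o_2,\dots$. Regard
$$(g_\beta,\ u_\beta(\cdot,o_1),\ u_\beta(\cdot,o_2),\dots)$$
as one function on $\Omega\times\{0,1,2,\dots\}$, giving the $i$th copy of $\Omega$ weight $2^{-i}$. These functions are dominated, so they have a weakly convergent subsequence in $L^1$. By Mazur's theorem, suitable convex combinations of later and later terms converge almost everywhere.

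The combinations of the $g_\beta$ converge to a function $g$ with $Eg=\lambda$. By equicontinuity, those of the $u_\beta$ converge uniformly in $s$ to a regular $h$ with $\|h\|\le d$. Those of the $\beta Ku_\beta$ converge uniformly in $s$ to $Kh$, by dominated convergence. The convexity of $T$ now gives
$$h+g\ge T(Kh).\tag{5}$$

We keep this $g$ fixed. For any regular $h$ satisfying (5), put
$$\Delta^h=h+g-r-Qh\ \ge\ 0 .$$
Substitute $r=h+g-Qh-\Delta^h$ in the return of a policy $\pi$, and let $\mu_\beta$ be its occupation measure. Since $E^\pi(Qh)_t=E^\pi h_{t+1}$, summation by parts gives
$$V_\beta(\pi)-G_\beta=h-\sum_{t\ge0}\beta^tE^\pi\Delta^h_t-\int Qh\,d\mu_\beta .\tag{6}$$
For any regime,
$$\int\Delta^h\,d\mu=\lambda-\int r\,d\mu .\tag{7}$$

Next we bound $Y_\beta=U_\beta-G_\beta$, using the function $h$ constructed above. By (6), $Y_\beta\le d+M_\beta Kd$.

Let $\mu$ be an optimal regime. By (7), from $\mu$-almost every initial point the policy $\pi_\mu$ has $E^{\pi_\mu}\Delta^h_t=0$ for all $t$. At such points (6) gives, with $\mu_\beta$ the occupation measure of $\pi_\mu$,
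$$Y_\beta\ge h-\int Qh\,d\mu_\beta\ge-d-M_\beta Kd .\tag{8}$$
For almost every $\omega$ there is at least one such point $(\omega,s)$, because $\mu$ has marginal $P$. Using (D) to pass to the other states, we obtain
$$\|Y_\beta\|\le2d+M_\beta Kd .\tag{9}$$

Put $y=\liminf_{\beta\to1}Y_\beta$. By (9) and equicontinuity, $y$ is regular. The middle member of (8) tends $\mu$-almost everywhere to $h-\bar h$, where $\bar h$ is the ergodic limit of $h$ under $\pi_\mu$. Its integral is 0. Hence
$$\int y\,d\mu\ge0\quad\text{for every optimal regime }\mu.\tag{10}$$
Since $G_\beta=g+\beta KG_\beta$, we have
$$Y_\beta+g=T(\beta KY_\beta).\tag{11}$$
Thus $Y_\beta+g\ge r+\beta QY_\beta$ for every action. By (1) and (9), $y$ satisfies (5).

We may therefore use (6) with $y$ in place of $h$. Take $\omega$ as in Lemma 2 for $Qy$, and fix $s$. Choose discount factors along which $Y_\beta(\omega,s)$ tends to its upper limit, and let $\mu_\beta$ now be the occupation measures of $\beta$-optimal policies. Along a subsequence they yield an optimal regime $\mu$. By (6) and (10),
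$$\limsup Y_\beta(\omega,s)\le y(\omega,s)-\lim\int Qy\,d\mu_\beta=y(\omega,s)-\int y\,d\mu\le y(\omega,s).$$
So $Y_\beta\to y$, uniformly in $s$ by equicontinuity. By (9) and dominated convergence, $K\|Y_\beta-y\|\to0$ almost surely. Passing to the limit in (11) gives (4). ∎

We give two classes of problems in which (D) holds.

First take the finite case, with $|r|\le R$. Consider the transition matrices which result from choosing actions uniformly at random. Fix $N$, and let $\alpha_i$ be the least entry of their product over days $iN,\dots,iN+N-1$. Write $D$ for the left side of the inequality in (D). Compare an optimal policy with one which acts at random for $N$ days and optimally afterwards. This gives
$$D(\omega)\le2NR+\beta^NE_\omega\big[(1-\alpha_0)D(\omega_N)\big],$$
where $E_\omega$ refers to the environment started at $\omega$. By iteration, (D) holds whenever
$$\sum_jE\prod_{i<j}(1-\alpha_i)<\infty .$$
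This is so if $\alpha_0$ is bounded away from 0. It is also so if the daily data are independent and $E\alpha_0>0$, with or without foresight. Neither condition prevents a good policy from having several recurrent classes.

Second, let $S$ be any compact metric space, and let
$$T_\omega w(s)=\max_{s'}\,[\ell_\omega(s,s')+w(s')],$$
where $\ell_\omega$ is continuous and $E\|\ell_\omega\|<\infty$. Then
$$|U_\beta(\omega,s)-U_\beta(\omega,\tilde s)|\le\max_{s'}|\ell_\omega(s,s')-\ell_\omega(\tilde s,s')|,$$
so (D) holds with no further assumption. For $\ell$ independent of $\omega$, Theorem 2 is the discrete-time convergence theorem of [4]. We have thus extended that theorem to every stationary ergodic sequence of such kernels.

**5. Stationary policies.** From now on we are in the finite case. For a regime $\mu$, let $B(\mu)$ be the set of $(\omega,s)$ for which $s$ has positive conditional probability given $\omega$. A statement holds $\mu$-almost everywhere if and only if it holds on $B(\mu)$ for almost all $\omega$; here we mean statements about $(\omega,s)$ alone.

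We shall use the following remark. Suppose that $\psi(\omega,s)$ is $\mu$-integrable, and does not increase in conditional expectation under $\pi_\mu$. By stationarity, $\psi$ is then almost surely constant along the path. If $I$ is a set of positive measure defined by the value of $\psi$, it follows that $\mu(\cdot\mid I)$ is invariant. Its marginal on $\Omega$ is $K$-invariant and absolutely continuous with respect to $P$, so by ergodicity it equals $P$. Thus *$\mu(\cdot\mid I)$ is again a regime*.

The policies in both (I) and (II) come from one lemma. In it, $\Delta$ is a loss whose total is counted, and $\varphi$ is an income whose average is counted.

LEMMA 3. *Let $\Delta$ and $\varphi$ be regular functions with $\min_a\Delta(\omega,s,a)=0$. Suppose that*

(i) *$\int\varphi\,d\mu\le0$ for every regime with $\int\Delta\,d\mu=0$;*

(ii) *for almost every $\omega$ and every $s$ there are policies $\pi_\beta$, with occupation measures $\mu_\beta$, such that*
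$$\liminf_{\beta\to1}\Big[\int\varphi\,d\mu_\beta-\sum_t\beta^tE^{\pi_\beta}\Delta_t\Big]\ge0 .$$

*Then there is a regime $\mu^*$ with $\int\Delta\,d\mu^*=0$ under whose policy the ergodic limit $\bar\varphi$ vanishes on $C=B(\mu^*)$. For every $\epsilon>0$ there is an $f$ which, for almost every $\omega$ and every $s$, enters $C$ with probability one and satisfies*
$$\sum_tE^f\Delta_t\le\epsilon,\qquad\liminf_n\frac1n\sum_{t<n}E^f\varphi_t\ge-\epsilon .$$

PROOF. Call a regime *good* if $\int\Delta\,d\mu=\int\varphi\,d\mu=0$.

In (ii), the first term stays bounded as $\beta\to1$, and hence so does the second. Therefore $\int\Delta\,d\mu_\beta\to0$. By Lemma 2, (i) and (ii), every limiting regime of the $\mu_\beta$ is good, and both terms in (ii) tend to 0.

A countable mixture of good regimes is good. So there is a good regime $\mu^*$ for which $C=B(\mu^*)$ has the greatest possible measure under the product of $P$ and counting measure. Up to null sets, $C$ contains $B(\mu)$ for every good $\mu$. Applying Lemma 2 again, with the indicator of $C$ included, we find that $\mu_\beta(C)\to1$.

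If $\{\bar\varphi>0\}$ had positive $\mu^*$-measure, conditioning on it would give a regime contradicting (i). Since $\int\bar\varphi\,d\mu^*=0$, we conclude that $\bar\varphi=0$ on $C$.

*Definition of $f$ outside $C$.* Let $\tau$ be the day of first entrance into $C$, and put
$$J_\beta=\min_\pi E^\pi\sum_{t<\tau}\beta^t(\Delta_t+1-\beta).$$
Then $0\le J_\beta\le1$ and $J_\beta=0$ on $C$. Outside $C$,
$$J_\beta=\min_a\,[\Delta+1-\beta+\beta QJ_\beta].\tag{12}$$
Since $\mu_\beta(C)\le E^{\pi_\beta}\beta^\tau$, we have
$$J_\beta\le\sum_t\beta^tE^{\pi_\beta}\Delta_t+1-\mu_\beta(C)\to0 .$$

Assume $\epsilon\le1/4$. Fix $\beta\ge1/2$ for which the set
$$H=\{\omega:J_\beta(\omega,s)<\epsilon\text{ for all }s\}$$
has positive probability, and write $J=J_\beta$. Outside $C$, let $f$ attain the minimum in (12) where $J<\epsilon$, and let it take an action with $\Delta=0$ where $J\ge\epsilon$.

Put $\Phi=\min(J,\epsilon)$. We claim that outside $C$, for the action chosen by $f$,
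$$\Delta+Q\Phi\le\Phi-\tfrac12(1-\beta)\,1_{\{J<\epsilon\}} .\tag{13}$$
Where $J\ge\epsilon$ this is clear. Where $J<\epsilon$, (12) gives $QJ\le\epsilon/\beta\le1/2$, and so
$$\Delta+Q\Phi\le\Delta+QJ=J-(1-\beta)(1-QJ)\le J-\tfrac12(1-\beta).$$
Summing (13) up to day $\tau$ shows that $E^f\sum_{t<\tau}\Delta_t\le\epsilon$. It also shows that the expected number of days $t<\tau$ with $\omega_t\in H$ is finite. But the environment visits $H$ infinitely often. Hence $\tau<\infty$ with probability one.

*Definition of $f$ on $C$.* Allow on $C$ only those actions for which $\Delta=0$ and $Q1_C=1$. The policy $\pi_{\mu^*}$ uses only allowed actions, so there are some at almost every point of $C$.

Let $w^\gamma$ be $1-\gamma$ times the best $\gamma$-discounted sum of $\varphi$ obtainable with allowed actions, and put $w^\gamma=0$ outside $C$. Since $\bar\varphi=0$ on $C$, we have $\liminf_{\gamma\to1}w^\gamma\ge0$. Also $\|w^\gamma\|\le M_\gamma\|\varphi\|$, which converges in mean. We can therefore fix $\gamma$ so that the negative part of $w=w^\gamma$ satisfies $E\|w^-\|\le\epsilon$. On $C$, let $f$ be a $\gamma$-optimal stationary policy for this restricted problem. It never leaves $C$, and it incurs no further loss $\Delta$.

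It remains to estimate the average of $\varphi$. Put $\psi=(w-\gamma Qw)/(1-\gamma)$. Then
$$\sum_{t<n}E^f\psi_t=\sum_{t=1}^nE^fw_t+\frac{w-E^fw_n}{1-\gamma}.$$
Now $|E^fw_n|\le K^n\|w\|=o(n)$, and $E^fw_t\ge-K^t\|w^-\|$. So the lower Cesàro limit of $E^f\psi_t$ is at least $-\epsilon$.

For $t\ge\tau$ we have $\varphi_t=\psi_t$. Put $b=\|\varphi-\psi\|$, which is integrable. For every integer $L$,
$$|E^f\varphi_t-E^f\psi_t|\le L\,\mathrm{Prob}(\tau>t)+K^t(b-L)^+ .$$
The Cesàro limit of the right side is $E(b-L)^+$, which tends to 0 as $L\to\infty$. This completes the proof. ∎

THEOREM 3. *In the finite case the following hold for almost every $\omega$ and every $s$.*

(a) *For every $\epsilon>0$ there is a nonrandomized stationary policy $f$ with*
$$\liminf_nV_n(f)/n\ge x-\epsilon,\qquad\liminf_{\beta\to1}(1-\beta)V_\beta(f)\ge x-\epsilon .$$

(b) *There are constants $\lambda_1,\dots,\lambda_l$, with $l\le|S|$, and disjoint sets $C_1,\dots,C_l$ in $\Omega\times S$, each with a nonempty section at almost every $\omega$. On $C_j$ we have $x=\lambda_j$, and a randomized stationary policy remains in $C_j$ and earns $\lambda_j$ per day. Moreover*
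$$x(\omega,s)=\sup_f\sum_j\lambda_j\,\mathrm{Prob}^f\big(\text{the first entrance into }\textstyle\bigcup_i C_i\text{ is in }C_j\big),$$
*the supremum being over those $f$ which enter the union with probability one.*

(c) *If* (D) *holds, then for every $\epsilon>0$ there is a nonrandomized stationary policy $f$ with*
$$\limsup_{\beta\to1}\,[U_\beta-V_\beta(f)]\le\epsilon .$$

PROOF. For (a), take $\Delta=x-Qx$ and $\varphi=r-x$. Divide $V_{n+1}=\max_a[r+QV_n]$ by $n$ and pass to the limit. This gives $x=\max_aQx$, that is, $\min_a\Delta=0$. Condition (i) of Lemma 3 follows from (3).

For every policy,
$$E^\pi x_t=x-\sum_{j<t}E^\pi\Delta_j .\tag{14}$$
Hence $\sum_jE^\pi\Delta_j\le2Em$, and
$$(1-\beta)V_\beta(\pi)-x=\int\varphi\,d\mu_\beta-\beta\sum_t\beta^tE^\pi\Delta_t .$$
For $\beta$-optimal policies the left side tends to 0 by Theorem 1, which gives (ii).

Let $f$ be the policy of Lemma 3. Since $r=x+\varphi$, (14) gives $\liminf V_n(f)/n\ge x-2\epsilon$. The lower Abel limit is at least the lower Cesàro limit, and $\epsilon$ is arbitrary. This proves (a).

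For (b), take $\mu^*$ and $C$ from the same application of the lemma. By (2) and the remark preceding Lemma 3, $x$ is constant along the paths of $\pi_{\mu^*}$, and conditioning $\mu^*$ on any event $\{x\in Z\}$ of positive measure gives a regime. Thus $C\cap\{x\in Z\}$ has a nonempty section at almost every $\omega$. At most $|S|$ disjoint sets $Z$ can have this property. So $x$ takes at most $|S|$ values $\lambda_j$ on $C$, apart from a null set.

Put $C_j=C\cap\{x=\lambda_j\}$. The policy $\pi_{\mu^*}$ remains in $C_j$, and it earns $\lambda_j$ there because $\bar\varphi=0$. Any policy which enters $C$ with probability one has
$$E^\pi x_\tau=x-E^\pi\sum_{t<\tau}\Delta_t\le x .$$
The policy of Lemma 3 has $E^fx_\tau\ge x-\epsilon$. This proves (b).

For (c), take $\Delta=y+g-r-Qy$ and $\varphi=-Qy$. By (4), $\min_a\Delta=0$. By (7), a regime with $\int\Delta\,d\mu=0$ is optimal, so (10) gives (i). Identity (6) reads
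$$V_\beta(\pi)-G_\beta-y=\int\varphi\,d\mu_\beta-\sum_t\beta^tE^\pi\Delta_t .$$
For $\beta$-optimal policies the left side tends to 0 by Theorem 2, which gives (ii). For the policy of Lemma 3, the right side has lower limit at least $-2\epsilon$. Since $U_\beta-G_\beta-y\to0$ and $\epsilon$ is arbitrary, (c) follows. ∎

In a fixed environment there are only finitely many $f$, and one of them serves for all $\epsilon$. In (c), this is a nearly optimal policy in the sense of [1]. The following examples mark the limits of our results in a varying environment.

EXAMPLE 1. *The rate $x$ need not be attained.* Let the $X_t$ be independent and uniform on $(0,1)$. In state 0 the income is 0, and the controller may wait or gamble. A gamble on day $t$ leads with probability $X_t$ to an absorbing state with income 1, and otherwise to an absorbing state with income 0. Waiting for a large $X_t$ shows that $x=1$ in state 0. Every policy gambles at odds below 1, or never gambles, and so earns less than 1 per day.

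EXAMPLE 2. *Under* (D) *there need be no nearly optimal policy.* With the same $X_t$, take two states and the actions "stay" and "move." Staying pays 0. Moving from 1 to 2 pays $1-X_t$, and moving from 2 to 1 pays $-1$. Condition (D) holds by the first criterion of Section 4, with $N=1$ and $\alpha_i=1/2$.

Start in state 1, and let $\sigma$ be the day of the first move. Each later return to state 1 costs at least as much, after discounting, as the next departure pays. Hence, for all $\beta$,
$$V_\beta(\pi)\le E^\pi[1-X_\sigma;\ \sigma<\infty]<1 .$$
But $U_\beta\to1$, as we see by waiting for a small $X_t$. So no policy has $U_\beta-V_\beta(\pi)\to0$.

EXAMPLE 3. *Without* (D), *every policy may have unbounded loss.* Let the $X_t$ be independent fair signs, known in advance. On day 0 the controller chooses between two absorbing states, which pay $X_t$ and 0 respectively on each day $t\ge1$. Put $F_\beta=\sum_{t\ge1}\beta^tX_t$. By the central limit theorem and the zero-one law, $F_\beta$ almost surely has upper limit $+\infty$ and lower limit $-\infty$. A policy which chooses the first state with probability $p$ loses $(1-p)F_\beta^++pF_\beta^-$, and this is unbounded.

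EXAMPLE 4. *In Theorem 1, convexity cannot be replaced by piecewise linearity.* A single piecewise linear nonexpansive map always has a limiting rate (Kohlberg [7]). We show that an independent product of such maps need not, using a mechanism due to Ziliotto [15].

There are four states. The income is 0 in states $0$ and $0^*$, and 1 in states $1$ and $1^*$. The starred states are absorbing. Put $\delta_k=2^{-3^k}$. Independently each day, an offer of type $k\ge1$ appears with probability $\delta_k$, and otherwise there is no offer. In state 0, a maximizer may accept an offer of odd type $k$, moving to $0^*$ with probability $\delta_k$ and otherwise to 1. In state 1, a minimizer may accept an offer of even type $k$, moving to $1^*$ with probability $\delta_k$ and otherwise to 0. In all other cases the state does not change. The one-day operators are monotone and piecewise linear, and commute with constants. Their product applied to 0 is the value $V_n$ of the $n$-day game with foresight.

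Let $k\ge3$ be odd, and put $\delta=\delta_k$ and $n=\delta^{-2}$. Except with probability
$$2\delta+n\exp(-\delta^{-1/3}),$$
the first $n$ days contain no offer of type above $k$, and every $\delta^{-4/3}$ consecutive days among them contain an offer of type $k$. These exceptional probabilities are summable in $k$.

Outside the exceptional event, let the maximizer accept exactly the offers of type $k$. Each move of the minimizer leads to $1^*$ with probability at least $\delta_{k-1}=\delta^{1/3}$. So the expected number of stays in state 0 is at most $1+\delta^{-1/3}$. Each stay lasts at most $\delta^{-4/3}$ days, and ends in $0^*$ with probability at most $\delta$. From state 0 or 1, the expected number of days with income 0 is therefore at most
$$(1+\delta^{-1/3})(\delta^{-4/3}+\delta n)=o(n).$$
Thus, in these two states, $V_n/n\to1$ almost surely along odd $k$. The same argument for the minimizer shows that $V_n/n\to0$ along even $k$.
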